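# A Parallel Bundle-Type Method and the Price of Approximate Subgradients in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex 1-Lipschitz function on $R^n$, with a minimizer in the unit ball, is to be minimized to accuracy $\varepsilon$. Its values and subgradients are available with worst-case tolerance $\tau\le\varepsilon/10$, and polynomially many may be requested in each round. We give a randomized bundle-type method that uses $O(n^{1/3}\varepsilon^{-2/3}+n\tau^2\varepsilon^{-4})$ rounds. For $\varepsilon\ge n^{-1/2}$ and $\tau\ge n^{-4/3}\varepsilon^{-1/3}$, we prove that the better of this method and the subgradient method is optimal among all randomized methods, up to logarithmic factors. We also show that a tolerance as small as $\varepsilon/\sqrt n$, which is harmless to sequential methods, removes all but a polylogarithmic gain from parallel evaluation.

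## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in R^n, \tag{1}$$

where $f$ is convex, is 1-Lipschitz, and has a minimizer $x^*$ with $\|x^*\|\le1$. Other Lipschitz constants and radii reduce to this case by scaling. We write $f^*=f(x^*)$.

Mifflin et al. [2] solve convex problems by taking quasi-Newton steps on the Moreau–Yosida regularization, which they evaluate by an inner bundle loop. Shen, Pang and Li [1] run that scheme on approximate data. At a point $x$, their oracle supplies an affine function $\ell(z)=\tilde f+\langle g,z-x\rangle$ such that

$$\ell\le f\ \text{ on }R^n,\qquad \ell(x)\ge f(x)-\tau. \tag{2}$$

We call any source of such answers a *$\tau$-oracle*. It arises, for example, when $f$ is a supremum of affine functions and the maximization is stopped within $\tau$ of optimality; see also Kiwiel [3] and Solodov [4].

The purpose of [1] is to show that a fast method stays fast when its data are approximate. Speed is measured there in outer iterations. Each of these contains a sequential inner loop, and the tolerances are driven to zero. This leaves a basic question: *how accurate must the data be to attain a given speed, when every sequential step is counted?*

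For methods that make one call at a time, the worst-case answer is known. A small constant fraction of the target accuracy $\varepsilon$ is as good a tolerance as zero. The subgradient method still needs $O(\varepsilon^{-2})$ calls, and cutting-plane methods still need $O(n\log(2/\varepsilon))$; see Nemirovsky and Yudin [5], Gladin et al. [6], and Obozov and Gasnikov [7].

Faster methods exist if many points are evaluated at once. Nemirovski [8] began the study of this model. Duchi et al. [9] obtained $O(n^{1/4}/\varepsilon)$ rounds by randomized smoothing. Bubeck et al. [10] obtained $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds and conjectured that their method is optimal. They also proved the lower bound $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt n\})$. These results do not treat the errors allowed by (2). The transfer theorem of Kerger et al. [11] makes exact methods tolerate errors, but the admissible error is inversely proportional to the total number of calls.

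In our model, a method works in *rounds*. In each round it submits at most $N$ points, chosen using earlier answers and its own random numbers. It must return $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$, for every $f$ in (1) and every $\tau$-oracle. As in [1], nothing beyond (2) is assumed of the answers. In particular, they may change from one round to the next. Let $D_N(n,\varepsilon,\tau)$ be the least number of rounds of such a method, and put

$$\Phi(n,\varepsilon,\tau)=\min\left\{\frac1{\varepsilon^2},\ \frac{n^{1/3}}{\varepsilon^{2/3}}+\frac{n\tau^2}{\varepsilon^4}\right\}. \tag{3}$$

We prove that

$$\left\lfloor\frac{c\,\Phi}{\log^4(3nN)}\right\rfloor\le D_N(n,\varepsilon,\tau)\le C\,\Phi \tag{4}$$

whenever $n^{-1/2}\le\varepsilon\le1$, $\ n^{-4/3}\varepsilon^{-1/3}\le\tau\le\varepsilon/10$, and $N\ge Cn^6\varepsilon^{-7}$. The lower limit on $\tau$ is never larger than $n^{-7/6}$. For $n^{-1/2}\le\varepsilon\le n^{-1/4}$ and polynomial $N$, there are three regimes.

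| Tolerance | Optimal number of rounds, up to logarithms |
|---|---|
| $n^{-4/3}\varepsilon^{-1/3}\le\tau\le n^{-1/3}\varepsilon^{5/3}$ | $n^{1/3}\varepsilon^{-2/3}$ |
| $n^{-1/3}\varepsilon^{5/3}\le\tau\le\varepsilon/\sqrt n$ | $n\tau^2/\varepsilon^4$ |
| $\varepsilon/\sqrt n\le\tau\le\varepsilon/10$ | $\varepsilon^{-2}$ |

The first line shows that the rate of [10] is optimal for slightly inexact oracles. We do not settle the conjecture of [10] for exact oracles. The other two lines show that approximate data have a price. At $\varepsilon=n^{-1/2}$, for instance, exact data allow $O(n^{2/3})$ rounds, while the tolerance $\tau=\varepsilon^2$ forces $\tilde\Omega(n)$ rounds. To our knowledge, no matching bounds were previously available in the first two regimes.

Several ingredients come from earlier work. Reweighting one Gaussian sample to describe the smoothed function on a whole ball is due to [10]; see also Carmon et al. [12]. Acceleration with ball subproblems is studied by Carmon et al. [13]. Limiting acceleration in order to limit the accumulation of errors is the idea of Devolder et al. [14]. An alternative between descent and a cut with margin is used for smooth functions in [7]. Our hard instance combines the chain of [8] with a "wall", as in [10]. The main new ingredient is the wall itself. It is built so that its approximate linearizations conceal chains of length nearly $n$.

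We use the following notation.

(i) $\|\cdot\|$ is the Euclidean norm, and $B(y,h)$ is the closed ball with center $y$ and radius $h$.

(ii) $a_+=\max\{a,0\}$, and $\log$ is the natural logarithm.

(iii) $c$ and $C$ are positive absolute constants that may change between occurrences.

(iv) $\tilde O$ and $\tilde\Omega$ omit powers of $\log(3nN/\varepsilon)$.

Section 2 turns one round of answers into linearizations on a ball. Section 3 states the algorithm, and Section 4 bounds its number of rounds. Section 5 proves the lower bound and applies it to the Moreau–Yosida subproblem.

## 2. The Approximation of the Smoothed Function

For $h>0$ and a standard Gaussian vector $\xi$, let $f_h(x)=E f(x+h\xi)$. This function is convex and 1-Lipschitz, and

$$f\le f_h\le f+h\sqrt n. \tag{5}$$

Fix a center $y$ and a number $W\ge1$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_N$. In one round, obtain answers $\ell_1,\dots,\ell_N$ at the points $y+h\xi_i$. These answers form the bundle. For $z=y+he$ with $\|e\|\le1$, define

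$$\omega_e(\xi)=\exp\left(\langle\xi,e\rangle-\tfrac12\|e\|^2\right),\qquad \bar\omega_e=\min\{\omega_e,W\},$$

$$\ell^z(x)=\frac{\sum_i\bar\omega_e(\xi_i)\,\ell_i\big(x+h(\xi_i-e)\big)}{\sum_i\bar\omega_e(\xi_i)}. \tag{6}$$

An affine minorant of $f$ has slope of norm at most 1, so the same is true of $\ell^z$.

**(P1)** Let $\nu>0$, $0<\beta<1$ and $\gamma=\min\{1/2,\nu/(2h)\}$. Let $z^*\in R^n$ be fixed before the sample is drawn. For suitable absolute constants $C_1,C_2$, take $W=C_1\sqrt n/\gamma$ and $N\ge C_2n^4\gamma^{-4}\beta^{-2}$. Then, with probability at least $1-\beta$ and for all answers satisfying (2),

$$\ell^z(z)\ge f_h(z)-\tau-\nu,\qquad \ell^z(z^*)\le f_h(z^*)+\nu\qquad\forall z\in B(y,h). \tag{7}$$

To prove this, let $\psi_e(\xi)$ denote any of the three functions

$$1,\qquad \frac{f(y+h\xi)-f_h(y+he)}h,\qquad \frac{f(z^*+h(\xi-e))-f_h(z^*)}h .$$

Under the weight $\omega_e$, the vector $\xi-e$ is standard Gaussian. Hence $E\,\omega_e\psi_e$ equals $1$, $0$ and $0$, respectively. Each $\psi_e$ is 1-Lipschitz in $e$ and is bounded in absolute value by $r(\xi)=\|\xi\|+1+\sqrt n$.

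We have $0\le\omega_e-\bar\omega_e\le\omega_e^2/W$ and $E\omega_e^4\le\exp(6)$. By the Cauchy–Schwarz inequality, replacing $\omega_e$ with $\bar\omega_e$ changes each expectation by at most $C\sqrt n/W$. This is at most $\gamma/2$ for large $C_1$.

We next use a standard maximal inequality [15, Example 19.7 and Corollary 19.35]. Suppose that functions $\phi_e$, indexed by the unit ball of $R^n$, satisfy $|\phi_e|\le m$ and $|\phi_e-\phi_{e'}|\le m\|e-e'\|$. Then

$$E\sup_e\Big|\frac1N\sum_i\phi_e(\xi_i)-E\phi_e\Big|\le C\,(Em^2)^{1/2}\sqrt{n/N}.$$

For $\phi_e=\bar\omega_e\psi_e$ we may take $m=2Wr^2$, and then $(Em^2)^{1/2}\le CWn$. By Markov's inequality, for large $C_2$ all three suprema are at most $\gamma/2$ with probability at least $1-\beta$.

On that event, the average weight is at least $1/2$, and the other two averages are at most $\gamma$ in absolute value. So if each $\ell_i$ in (6) is replaced by $f$, the result is within $2h\gamma\le\nu$ of $f_h(x)$, both at $x=z$ and at $x=z^*$. At $x=z$, each $\ell_i$ is evaluated at its own query point. Now (2) gives (7). The event depends only on $f$ and the sample, not on the answers.

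The next property extracts from the bundle either a good point or an aggregate linearization that is large on the whole ball. It needs no further oracle calls. Let $Q=\lceil(h/\nu)^2\rceil$ and $z_1=y$, and set

$$z_{q+1}=\operatorname{Proj}_{B(y,h)}\Big(z_q-\frac h{\sqrt Q}\nabla\ell^{z_q}\Big),\qquad \bar\ell=\frac1Q\sum_{q=1}^Q\ell^{z_q}. \tag{8}$$

**(P2)** For all $z\in B(y,h)$, we have $\bar\ell(z)\ge\min_{q\le Q}\ell^{z_q}(z_q)-\nu$.

Indeed, expanding $\|z_{q+1}-z\|^2$ and summing over $q$ gives $Q^{-1}\sum_q\langle\nabla\ell^{z_q},z_q-z\rangle\le h/\sqrt Q\le\nu$.

## 3. Parallel Approximate Bundle-Type Algorithm

Let $0<\varepsilon\le1$ and $0\le\tau\le\varepsilon/10$. The algorithm keeps a point $x$, an upper bound $U$ on its value, and an auxiliary point $v$. A serious step lowers $U$, and a null step moves $v$ toward $x^*$.

*Parallel Approximate Bundle-Type Algorithm (PABT Alg):*

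*Step 1* (initialization). Obtain an answer $\ell$ at the origin. Set $x=0$ and $U=\ell(0)+\tau$. Let $\Delta$ be the number of the form $2^j\varepsilon$ that lies in $[1,2)$.

*Step 2* (starting a stage). Set

$$h=\frac\Delta{2\sqrt n},\qquad \alpha=\max\Big\{\Big(\frac{\Delta^2}{4n}\Big)^{1/3},\frac{10\tau}\Delta\Big\},\qquad \nu=\frac{\alpha\Delta}{10},\qquad T=\Big\lceil\frac{20}\alpha+\frac{\alpha^2}{h^2}\Big\rceil. \tag{9}$$

Set $v=0$, replace $U$ by $U+\Delta/2$, and perform Steps 3 and 4 exactly $T$ times.

*Step 3* (one round). Put $y=(1-\alpha)x+\alpha v$. Form the bundle at $y$ as in Section 2, and compute $z_1,\dots,z_Q$ and $\bar\ell$ by (8).

*Step 4* (serious or null step). If $\ell^{z_q}(z_q)\le U-3\nu$ for some $q$, set $x=z_q$ and replace $U$ by $U-\nu$. Otherwise put $\bar g=\nabla\bar\ell$ and, if $\bar g\ne0$, replace $v$ by

$$v^+=v-\frac h\alpha\,\frac{\bar g}{\|\bar g\|}. \tag{10}$$

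*Step 5* (ending a stage). If $\Delta=\varepsilon$, return $x$. Otherwise halve $\Delta$ and go to Step 2.

The choices in (9) ensure that $0<\alpha\le1$ and $\tau\le\nu$.

## 4. Convergence Analysis

In each round, we apply (P1) with $z^*=(1-\alpha)x+\alpha x^*$. This point is determined before the sample is drawn.

**Lemma 1.** *Suppose that $f(x)\le U\le f^*+2\Delta$ on entry to a stage, and that (7) holds in all its rounds. Then $f(x)\le U\le f^*+\Delta$ at the end of the stage.*

*Proof.* After Step 2, (5) gives $f_h(x)\le U\le f^*+5\Delta/2$. A serious step preserves the inequality $f_h(x)\le U$, because

$$f_h(z_q)\le\ell^{z_q}(z_q)+\tau+\nu\le U-\nu.$$

We claim that $U\le f_h(x^*)+\Delta/2$ at the end of the stage. By (5), this proves the lemma.

Suppose that the claim fails. Since $U$ does not increase, $U>f_h(x^*)+\Delta/2$ throughout the stage. There are then fewer than $2\Delta/\nu=20/\alpha$ serious steps.

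Consider a null step. By convexity,

$$f_h(z^*)\le(1-\alpha)U+\alpha f_h(x^*)<U-5\nu.$$

So (7) gives $\bar\ell(z^*)<U-4\nu$. On the other hand, (P2) gives

$$\bar\ell(y)-h\|\bar g\|=\min_{B(y,h)}\bar\ell>U-4\nu.$$

Since $z^*-y=\alpha(x^*-v)$, it follows that $\alpha\langle\bar g,v-x^*\rangle>h\|\bar g\|$. Thus $\bar g\ne0$, and (10) yields

$$\|v^+-x^*\|^2<\|v-x^*\|^2-h^2/\alpha^2.$$

Initially $\|v-x^*\|\le1$, so there are fewer than $\alpha^2/h^2$ null steps. The stage therefore has fewer than $T$ steps in all, a contradiction. □

**Theorem 2.** *Let $0<\varepsilon\le1$ and $0\le\tau\le\varepsilon/10$. With $N=\lceil Cn^6\varepsilon^{-7}\rceil$ calls per round, PABT Alg returns an $\varepsilon$-minimizer with probability at least $2/3$ after at most*

$$100\,n^{1/3}\varepsilon^{-2/3}+430\,n\tau^2\varepsilon^{-4} \tag{11}$$

*rounds. Consequently $D_N(n,\varepsilon,\tau)\le C\,\Phi(n,\varepsilon,\tau)$ for all $N\ge Cn^6\varepsilon^{-7}$.*

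*Proof.* By (9) and $\Delta<2$,

$$T\le22\,(4n/\Delta^2)^{1/3}+400\,n\tau^2/\Delta^4.$$

Summing over $\Delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and adding the initial round gives (11). That bound is at most $105n/\varepsilon^2$.

Take $\beta=\varepsilon^2/(315n)$ in (P1). Then (7) holds in every round with probability at least $2/3$. Since $\nu/(2h)=\alpha\sqrt n/10$, we have $\gamma\ge c\,\varepsilon^{2/3}$, so the stated $N$ suffices.

Step 1 gives $f(x)\le U\le f^*+2$. Applying Lemma 1 to the successive stages proves the first assertion.

Finally, $k$ steps of the subgradient method from the origin, with step $1/\sqrt k$, give an average iterate with error at most $1/\sqrt k+\tau$. This supplies the term $\varepsilon^{-2}$ in (3). □

## 5. Optimality of the Number of Rounds

Throughout this section,

$$L=\log(3nN),\qquad s=4\sqrt{L/n},$$

and $K$ is a positive integer with

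$$s\sqrt K\le1/30. \tag{12}$$

In particular $K\le n/2$. Put $J=\lceil\log_2(2K)\rceil$.

Let $u_1,\dots,u_K$ be orthonormal vectors. For an interval $I$ of indices, write $u_I=\sum_{i\in I}u_i$. The minimizer of the hard function will be the unit vector

$$w=K^{-1/2}(u_1+\dots+u_K).$$

Let $\Pi_k$ be the orthogonal projector onto $\{u_1,\dots,u_k\}^\perp$. We call $x$ *$k$-generic* if

$$|\langle x,u_I\rangle|\le s\sqrt{|I|}\,\|\Pi_kx\|\quad\text{for every interval }I\subseteq\{k+1,\dots,K\}. \tag{13}$$

The oracle will disclose one vector $u_i$ per round. To hide the others, we need a wall: a convex function that is nonpositive at $w$ and grows like $\|\Pi_kx\|$ at $k$-generic points. The difficulty is that a linearization of the wall must lie below it everywhere, and this condition involves the undisclosed vectors.

We deal with this by dividing the indices into intervals. The slope may correlate slightly with the $u_i$ on each interval. That correlation is offset by a negative multiple of the first vector of the next interval. The oracle can then always close the current interval and start a new one, using only the vector it is about to disclose.

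For $j=0,\dots,J$, put

$$c_j=2^js,\qquad \kappa_j=c_j/\sqrt K,\qquad A_j=\tfrac13(1+j/J).$$

For $0\le k\le K$, a *$k$-pattern* $\pi$ consists of a level $j$, a vector $\theta\in R^n$, a partition of $\{1,\dots,k\}$ into consecutive nonempty intervals $I_1,\dots,I_q$, and numbers $t_1,\dots,t_{q-1}$. (There are no intervals when $k=0$.) These data must satisfy

$$|\langle\theta,u_I\rangle|\le s\sqrt{|I|}\quad\text{for every interval }I\text{ contained in some }I_p, \tag{14}$$

$$\big(s\sqrt{|I_p|}-\kappa_j|I_p|\big)_+\le t_p\le s\sqrt{|I_p|}\quad\text{for }p<q, \tag{15}$$

$$\|\theta\|+s\sum_{p<q}t_p\le A_j. \tag{16}$$

With $i_p=\min I_{p+1}$, define

$$a_\pi(x)=\Big\langle\theta-\sum_{p<q}t_pu_{i_p},\ x\Big\rangle-2c_j,\qquad S_k(x)=\max_{\pi\text{ a }k\text{-pattern}}a_\pi(x). \tag{17}$$

The maximum is attained, because the patterns form a finite union of compact sets. The function $S_k$ depends only on $u_1,\dots,u_k$. The wall is $S=S_K$.

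**Lemma 3.** *The function $S$ is convex and 1-Lipschitz, and $S(w)\le0$. If $k<K$ and $x$ is $k$-generic, then*

$$\tfrac13\|\Pi_kx\|-2s\le S(x)\le S_k(x). \tag{18}$$

*Proof.* By (15), $\sum_pt_p^2\le s^2K$. The indices $i_p$ are distinct, so each $a_\pi$ has slope of norm at most $2/3+s\sqrt K\le1$.

For a $K$-pattern, (14) and (15) give $\langle\theta,u_{I_p}\rangle-t_p\le\kappa_j|I_p|$ for $p<q$. Also $\langle\theta,u_{I_q}\rangle\le s\sqrt K$. Hence

$$a_\pi(w)\le K^{-1/2}\big(\kappa_jK+s\sqrt K\big)-2c_j=s-c_j\le0.$$

Now let $x$ be $k$-generic. Put $d=\|\Pi_kx\|$ and $e=\Pi_kx/d$, with $e=0$ if $d=0$. Take level $0$, the vector $\theta=e/3$, and the single interval $\{1,\dots,K\}$. By (13), these form a $K$-pattern. This proves the left inequality in (18).

For the right inequality, take any $K$-pattern. Intersect its intervals with $\{1,\dots,k\}$ and discard the empty ones. Delete the numbers $t_p$ with $i_p>k$, and let $t'$ be their sum. Replace $\theta$ by $\theta+st'e$.

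The result is a $k$-pattern. Indeed, (14) is preserved because $e$ is orthogonal to $u_1,\dots,u_k$. Each retained $t_p$ belongs to an unchanged interval, and (16) follows from the triangle inequality. The value at $x$ changes by

$$st'd+\sum_{i_p>k}t_p\langle u_{i_p},x\rangle,$$

which is nonnegative by (13). □

**Lemma 4.** *For $k<K$ and $x\in R^n$, there is an affine function $a^{k,x}$, depending only on $x$ and $u_1,\dots,u_{k+1}$, with the following property. If $x$ is $k$-generic, then*

$$a^{k,x}\le S\ \text{ on }R^n,\qquad a^{k,x}(x)\ge S(x)-5Js^3\sqrt K. \tag{19}$$

*Proof.* Define $d$ and $e$ as in the preceding proof. Choose a $k$-pattern $\pi$ that attains $S_k(x)$, measurably in $x,u_1,\dots,u_k$. Put

$$\theta^\circ=\theta-\Pi_k\theta,\qquad \rho=A_j-s\sum_{p<q}t_p,\qquad b=\big(\rho^2-\|\theta^\circ\|^2\big)^{1/2}.$$

Replacing $\theta$ by $\theta^\circ+be$ preserves (14)–(16) and does not decrease $a_\pi(x)$. So we may assume that $\theta=\theta^\circ+be$.

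We extend $\pi$ by appending the interval $\{k+1,\dots,K\}$. If $k\ge1$, assign to the former last interval the number

$$t_q=t=\big(s\sqrt{|I_q|}-\kappa_j|I_q|\big)_+.$$

If $k=0$, put $t=0$. Keep the level $j$, and replace $\theta$ by $\theta'=\theta^\circ+(b-2st)e$. The affine function associated with these data is

$$a^{k,x}(z)=a_\pi(z)-2st\langle e,z\rangle-t\langle u_{k+1},z\rangle. \tag{20}$$

It depends only on $x$ and $u_1,\dots,u_{k+1}$.

Suppose that $x$ is $k$-generic. We check that the extended data form a $K$-pattern. Condition (15) holds by construction.

Applying (14) to singletons gives $\|\theta^\circ\|\le s\sqrt K\le1/30$. By (15), both $s\sum_{p<q}t_p$ and $st$ are at most $s^2K\le1/900$. Since $b\ge\rho-\|\theta^\circ\|$, we get

$$\|\theta^\circ\|\le b-2st\le1.$$

The function $r\mapsto(\|\theta^\circ\|^2+r^2)^{1/2}$ has derivative at least $1/2$ for $r>\|\theta^\circ\|$. Therefore $\|\theta'\|\le\rho-st$, which is (16).

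Condition (14) is unchanged on the old intervals. On the new interval it follows from (13), since $0\le b-2st\le1$. Thus $a^{k,x}\le S$.

By (20), (13) and Lemma 3,

$$a^{k,x}(x)\ge S_k(x)-3std\ge S(x)-3std. \tag{21}$$

It remains to bound $td$. If $j=J$, then $\kappa_j\ge s$, so $t=0$.

Suppose that $j<J$. In $\pi$, raise the level to $j+1$ and add $e/(3J)$ to $\theta$. This gives another $k$-pattern, since the lower bounds in (15) only become weaker. Its value at $x$ is $a_\pi(x)+d/(3J)-2c_j$. As $\pi$ is optimal,

$$d\le6Jc_j.$$

Moreover,

$$t\le\max_{r\ge0}\big(s\sqrt r-\kappa_jr\big)=\frac{s^2\sqrt K}{4c_j}.$$

Hence $3std\le\frac92Js^3\sqrt K$, and (21) gives (19). □

We now combine the wall with a chain of affine functions.

**Lemma 5.** *Suppose that (12) holds and*

$$s\le\varepsilon,\qquad 3\varepsilon\sqrt K\le1,\qquad 5Js^3\sqrt K\le\tau,\qquad 150\,\varepsilon^2s\sqrt K\le\tau+\frac\varepsilon K. \tag{22}$$

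*Then $D_N(n,\varepsilon,\tau)\ge K$.*

*Proof.* Put $G=3\varepsilon\sqrt K$ and define

$$H_i(x)=\Big(3-\frac iK\Big)\varepsilon-G\langle u_i,x\rangle,\qquad f=\max\{0,H_1,\dots,H_K,S\}. \tag{23}$$

The function $f$ is convex and 1-Lipschitz, and $f^*=f(w)=0$. Note also that $Gs\le1/30$.

Number the rounds from $0$. In round $k$, the *ideal answer* at $x$ is whichever of

$$0,\ H_1,\ \dots,\ H_{k+1},\ a^{k,x}$$

is largest at $x$, with ties broken in this order. It depends only on $x$ and $u_1,\dots,u_{k+1}$.

We claim that if $x$ is $k$-generic, then the ideal answer satisfies (2) and $f(x)>\varepsilon$. By Lemma 4, all the listed functions are minorants of $f$, and $S(x)\le a^{k,x}(x)+\tau$. So (2) requires only a bound on $H_i(x)$ for $i>k+1$. Let $d=\|\Pi_kx\|$.

If $d\ge25\varepsilon$, then (18) and (13) give, for all $i>k$,

$$S(x)\ge\frac d3-2\varepsilon\ge3\varepsilon+Gsd\ge H_i(x).$$

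Both assertions follow in this case.

If $d<25\varepsilon$, then (13) and (22) give, for $i>k+1$,

$$H_i(x)-H_{k+1}(x)\le2Gsd-\frac\varepsilon K\le150\,\varepsilon^2s\sqrt K-\frac\varepsilon K\le\tau.$$

Also $f(x)\ge H_{k+1}(x)\ge2\varepsilon-Gsd>\varepsilon$. This proves the claim.

Define the oracle to give the ideal answer at $k$-generic points in round $k$, and a fixed exact linearization at all other points. It is a $\tau$-oracle for $f$.

Consider a method with at most $K-1$ rounds. We may assume that it uses rounds $0,\dots,K-2$, and we regard its output as a query in round $K-1$. Draw $(u_1,\dots,u_K)$ uniformly from the orthonormal frames. First run the method with ideal answers at all points.

In this run, the queries of round $k$ depend only on the method's random numbers and on $u_1,\dots,u_k$. Condition on these. For each interval $I\subseteq\{k+1,\dots,K\}$, the vector $u_I/\sqrt{|I|}$ is then uniform on the unit sphere of a subspace of dimension at least $n/2$.

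In dimension $m$, a coordinate of a uniform unit vector exceeds $s$ in absolute value with probability at most $2\exp(-ms^2/2)$ [16, Lemma 2.2]. So a given query violates (13) for a given $I$ with probability at most

$$2\exp(-ns^2/4)=2(3nN)^{-4}.$$

There are at most $NK^3$ pairs of a query and an interval. Hence, with probability at least $7/8$, every query of every round $k$ is $k$-generic.

On this event, the run with the actual oracle coincides with the ideal run, and the output satisfies $f(\hat x)-f^*>\varepsilon$. Therefore the method fails with probability at least $7/8$ on some fixed frame. □

Dividing a function and its oracle by $\mu\ge1$ keeps it in the class (1). This gives the scaling inequality

$$D_N(n,\varepsilon,\tau)\ge D_N(n,\mu\varepsilon,\mu\tau),\qquad\mu\ge1. \tag{24}$$

**Theorem 6.** *For all $n,N\ge1$, $\ n^{-1/2}\le\varepsilon\le1$ and $\tau\ge0$,*

$$D_N(n,\varepsilon,\tau)\ge\left\lfloor\frac{c}{L^4}\min\big\{\Phi(n,\varepsilon,\tau),\ n^3\tau^2\big\}\right\rfloor. \tag{25}$$

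*If also $\tau\ge n^{-4/3}\varepsilon^{-1/3}$, then $\Phi\le2n^3\tau^2$. In particular, (4) holds under the conditions stated there.*

*Proof.* Let $K$ be the right side of (25). We may assume that $K\ge1$. Since $\Phi\le\varepsilon^{-2}\le n$, we have $K\le n$ and $J\le2L$.

We apply Lemma 5 to $(\mu\varepsilon,\mu\tau)$ with $\mu=4\sqrt L$. Then $s=\mu/\sqrt n\le\mu\varepsilon$. The other conditions in (12) and (22) follow from

$$14400\,LK\le n,\qquad 144\,L\varepsilon^2K\le1,\qquad 160\,L^2\sqrt K\le n^{3/2}\tau,$$

$$2400\,L\varepsilon^2\sqrt{K/n}\le\tau+\varepsilon/K. \tag{26}$$

The first three inequalities hold when $c$ is small. For (26), the definition of $\Phi$ shows that

$$K\le\frac{2c}{L^4}\,\frac{n\tau^2}{\varepsilon^4}\qquad\text{or}\qquad K\le\frac{2c}{L^4}\,\frac{n^{1/3}}{\varepsilon^{2/3}}.$$

For small $c$, the left side of (26) is at most $\tau$ in the first case and at most $\varepsilon/K$ in the second. Lemma 5 and (24) now give (25).

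Finally, $\varepsilon\ge n^{-1/2}$ implies $n\tau^2\varepsilon^{-4}\le n^3\tau^2$. The condition $\tau\ge n^{-4/3}\varepsilon^{-1/3}$ is equivalent to $n^{1/3}\varepsilon^{-2/3}\le n^3\tau^2$. Thus $\Phi\le2n^3\tau^2$, and Theorem 2 completes the proof of (4). □

**Corollary 7.** *Let $0<\varepsilon\le1$.*

(i) *If $\tau\ge\varepsilon/\sqrt n$, then $D_N(n,\varepsilon,\tau)\ge\lfloor c\min\{n,\varepsilon^{-2}\}/L^4\rfloor$.*

(ii) *Let $\lambda\ge4\varepsilon$ and $\tau\ge2\varepsilon/\sqrt n$. Suppose that a method finds an $\varepsilon$-minimizer of $f(z)+\|z\|^2/(2\lambda)$ with probability at least $2/3$, for every convex 1-Lipschitz $f$ and every $\tau$-oracle. Then it needs at least $\lfloor c\min\{n,\lambda/\varepsilon\}/L^4\rfloor$ rounds.*

*Proof.* (i) If $\varepsilon\ge n^{-1/2}$, then $\Phi=\varepsilon^{-2}$ and $n^3\tau^2\ge n\ge\Phi$, so (25) applies. Smaller values of $\varepsilon$ reduce to $\varepsilon=n^{-1/2}$ by (24).

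(ii) Put $r=\sqrt{\lambda\varepsilon}$. Given $f$ as in (1), apply the method to $z\mapsto rf(z/r)$. If it succeeds with output $\hat z$, comparison with the point $rx^*$ gives $f(\hat z/r)-f^*\le2\varepsilon/r$. The method therefore solves (1) to accuracy $2\varepsilon/r\le1$ with a $(\tau/r)$-oracle. Now apply (i). □

For $\tau\le\varepsilon/10$, the bound in (i) is attained up to logarithmic factors by the sequential methods recalled in Section 1. Parallel evaluation therefore gains essentially nothing once $\tau\ge\varepsilon/\sqrt n$. The exponent $1/2$ in this threshold is sharp. Indeed, if $a>0$, $\ n^{-1/2}\le\varepsilon\le n^{-1/4-a}$ and $\tau\le\varepsilon n^{-1/2-a}$, then (11) is $O(n^{-4a/3}\varepsilon^{-2})$. Part (ii) concerns the Moreau–Yosida subproblem solved by the inner loop of [1]. It shows that, at such tolerances, no parallel replacement for that loop can use substantially fewer than $\min\{n,\lambda/\varepsilon\}$ rounds in the worst case.

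We close with the limits of these results. The batch size in Theorem 2 is polynomial but large, and we have not optimized it. In Lemma 5, the function and the oracle are fixed before the method starts, but the answers depend on the round number as well as on the point. This is permitted by (2); we claim no lower bound for oracles that must depend on the point alone. Finally, our upper and lower bounds need not match when $\tau<n^{-4/3}\varepsilon^{-1/3}$, which includes exact oracles, or when both $\varepsilon<n^{-1/2}$ and $\tau<\varepsilon/\sqrt n$.
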